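# A complete criterion for evaluating continuous-time plans in clustered diagrams with smooth hidden variables

Claude

*Autonomous unpublished manuscript*

## Abstract

We ask when a plan can be evaluated from the records of planners who consult unmeasured variables and may act at any instant. The observed variables take finitely many values and change at rates bounded above and away from zero. The hidden variables have arbitrary state spaces and laws and may respond to treatment, but the rates they induce must be uniformly Hölder continuous with exponent above 1/2.

For *clustered* diagrams, in which hidden nodes are nonadjacent and share no child, we prove that plans are identifiable from unlimited follow-up if and only if a certain cycle through a control is absent. The uncertainty left by finite follow-up decays exponentially. In particular, smooth hidden variables that the observed ones cannot influence never prevent identification. This last statement fails for every exponent below 1/2.

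## 1 INTRODUCTION

Pearl and Robins [1995] posed the problem of evaluating a plan by observing other planners, whose strategies depend on information that was never recorded. Their solution, the sequential back-door criterion, looks for covariates that make this information irrelevant. We study the same problem when decisions are not tied to scheduled times. The timing of the decisions then carries information about the hidden strategies, and can reveal their entire distribution.

Consider the asthma patients of Figure 1. At each time, $X$ is the steroid regimen, $Y$ indicates symptoms and $Z$ indicates smoking. The hidden process $U$ comprises allergen exposure and the condition of the airways. It differs between patients, drifts in time, responds to smoking, and affects all three observed variables. We wish to predict $Y$ under a prescribed course of steroids.

| Diagram | Arrows |
|---|---|
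| (a) | $U\to X$, $U\to Y$, $U\rightleftarrows Z$, $Z\to X$, $Z\to Y$, $X\rightleftarrows Y$, and self-arrows on $X,Y,Z$ |
| (b) | those of (a), and $X\to Z$ |
| (c) | those of (b), and $X\to U$, but no self-arrow on $X$ |

*Figure 1: Three control problems in which treatment and outcome share a hidden cause at all times.*

If any of these diagrams is unrolled in discrete time, treatment and outcome are joined both by an arrow and by a hidden common cause, and the do-calculus cannot evaluate the plan. We will see that, when $U$ acts smoothly in continuous time, every plan is identifiable in (a) and (c), though not in (b). No proxy, instrument, rank condition or genericity assumption is used.

The discrete-time theory began with the G-formula [Robins 1986]. It now includes complete identification algorithms [Tian & Pearl 2002, Huang & Valtorta 2006, Shpitser & Pearl 2006] and a complete criterion for sequential adjustment [Jung et al. 2024]. Its continuous-time counterparts rely on ignorability or on graphical separation [Lok 2008, Røysland et al. 2022, Sun & Crawford 2022, Boeken & Mooij 2026]. Results that allow direct hidden confounding add other assumptions, such as:

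- proportional hazards with time-constant heterogeneity [Abbring & van den Berg 2003];
- finitely many types or a Markov hidden state, with rank conditions [Kasahara & Shimotsu 2009, Hu & Shum 2012];
- proxies [Bennett & Kallus 2021];
- observability of the hidden state [Wendland et al. 2026].

The idea that timing can separate causation from selection is central to the work of Abbring and van den Berg.

The closest mathematical precedent is [Conforti & Léonard 2015]. For a Markov chain with fixed, differentiable rates, they show that certain closed-walk and arc characteristics determine the bridges of the chain, and appear in its short-time expansions. Our quantities $\rho$ and $\Delta$ are versions of these characteristics. We show that their *joint law* can be recovered when the rates are random, hidden and subject to feedback, and we determine exactly when this suffices to evaluate a plan. One step adapts the classical moment argument by which a Cox process determines the law of its intensity.

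Section 3 states the criterion, and Sections 4 and 5 prove it. Section 6 treats irreversible outcomes, discrete measurements and the role of smoothness.

## 2 PLANS IN CONTINUOUS TIME

**Notation.** A *control problem* is a finite directed graph $G$, possibly cyclic, with observed nodes $\mathbf V$ and hidden nodes. The controls $X$ and the outcomes $Y$ are disjoint subsets of $\mathbf V$. Deleting the arrows into $X$ gives the graph $G_{\overline X}$.

We assume throughout that $G$ is **clustered**: no arrow joins two hidden nodes, and no observed node has two hidden parents. A hidden node may stand for a whole system of unmeasured variables whose internal structure is unknown.

Each observed variable takes finitely many values, at least two. It is **inert** if it has a self-arrow, so that the rate at which it adopts a value may depend on the value it now holds. A variable that is not inert must have at least three values. With two values the destination determines the origin, and omitting the self-arrow would assert nothing.

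**Models.** The observed variables start in a fixed state and move one at a time, as in a continuous-time Bayesian network [Nodelman et al. 2002]. Each hidden node $U$ carries a random element $\omega_U$ of an arbitrary probability space, and these elements are independent. A child $V$ of $U$ moves to a new value $a$ at rate
$$\lambda^V_t(a\mid pa_V;\ \omega_U,f).$$
Here $pa_V$ lists the present values of the observed parents of $V$, and $f$ is the trajectory of the parents of $U$. The last two arguments are absent if $V$ has no hidden parent. Thus all memory of the observed past passes through hidden nodes.

Let $d_T(f,f')$ be the length of time in $[0,T]$ during which $f\ne f'$. For $0<\alpha\le1$, a model is **$\alpha$-regular** if there are nonrandom constants $M$ and $H_T$ such that all rates satisfy
$$1/M\le\lambda\le M, \tag{1}$$
$$|\lambda^V_t(a\mid pa_V;\omega_U,f)-\lambda^V_u(a\mid pa_V;\omega_U,f')|\le H_T\,\big(|t-u|+d_T(f,f')\big)^\alpha \tag{2}$$
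for all $T$ and all $t,u\le T$. Taking $t=u=T$ shows that rates do not depend on the future of $f$.

A model is **smooth** if it is $\alpha$-regular for some $\alpha>1/2$. The constants need not be known. For example, (2) holds with $\alpha=1$ if the rates are Lipschitz functions of a hidden state that obeys a differential equation with a random, uniformly bounded and uniformly Lipschitz right side driven by $f$.

**Records.** A *record* $r$ on $[0,T]$ is a finite sequence of moves at times $0\le t_1\le\dots\le t_n\le T$. Given the hidden elements, the likelihood contributed by $V$ is
$$L_V(r)=\prod_{\text{moves }(t_i,a_i)\text{ of }V}\lambda^V_{t_i}(a_i)\ \exp\Big(-\int_0^T\sum_{a\ne V_t}\lambda^V_t(a)\,dt\Big),$$
with all rates evaluated along $r$. Write $L_A=\prod_{V\in A}L_V$. The observed density is $p_T(r)=E\,L_{\mathbf V}(r)$.

By (1) and (2), this density is continuous in $(t_1,\dots,t_n)$. The observed law therefore fixes its value at every record, *including records with tied times*.

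**Plans.** A plan $\hat x$ prescribes a step trajectory for $X$ on $[0,\tau]$ and leaves the other mechanisms unchanged. We write $P(y|\hat x)$ for the resulting law of the trajectory of $Y$. It is **identifiable** if, for all value sets, initial states and plans, any two smooth models with the same observed law on $[0,\infty)$ give the same $P(y|\hat x)$.

## 3 CONFOUNDING CYCLES

**Definition 1** *A* confounding cycle *for $(X,Y)$ is a directed cycle*
$$U\to V_0\to V_1\to\dots\to V_m\to U,\qquad m\ge0,$$
*such that*

1. *$U$ is hidden and is an ancestor of $Y$ in $G_{\overline X}$;*
2. *$V_0$ is a control;*
3. *every $V_i$ is an inert child of $U$.*

**Theorem 1** *Let $G$ be clustered. Then $P(y|\hat x)$ is identifiable in smooth models if and only if $G$ has no confounding cycle for $(X,Y)$.*

*When there is no such cycle, the plan is evaluated by Eq. (8) below. Moreover, if two smooth models satisfy (1) and have the same observed law on $[0,T]$, where $T\ge\tau+1$, then their laws $P(y|\hat x)$ differ in total variation by at most*
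$$C\,\tau\,e^{-c(T-\tau)}.$$
*The constants $C,c>0$ depend only on $M$ and the value sets.*

We first apply the criterion to Figure 1. In (a), no directed path leads from $X$ to $U$, so the plan is identifiable. In (b), $U\to X\to Z\to U$ is a confounding cycle. In (c), treatment acts on the hidden state, but the physician chooses among three or more regimens without regard to the current one. Condition 3 fails, and the plan is identifiable.

The criterion can be tested in linear time, by searching backward from each hidden ancestor of $Y$ in $G_{\overline X}$ through its inert children.

**Corollary 1** *If no hidden node has a parent, every plan is identifiable in smooth models. The observed law on $[0,\infty)$ then also determines the joint law of all the random rate functions.*

The corollary allows all arrows among the observed variables, together with a hidden node pointing to every one of them.

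## 4 EVALUATION BY RECOVERING THE STRATEGIES

This section proves sufficiency. We give every observed node without a hidden parent a private, constant one, which creates no cycle. The child sets $ch(U)$ then partition $\mathbf V$.

Let $D$ consist of $Y$ and its observed, non-control ancestors in $G_{\overline X}$. The rates of $D$ involve no observed variable outside $D\cup X$. Under the plan, the moves of $D$ therefore have density
$$p(r|\hat x)=\prod_U E\,L_{D\cap ch(U)}(r), \tag{3}$$
where $r$ consists of those moves and the prescribed moves of $X$. This is the G-formula with the hidden variables left in. We will recover each factor from the observed law.

Fix $U$, and divide $S=ch(U)$ into three sets:

- $N$, the members that are not inert;
- $B$, the inert members with a directed path to $U$ whose intermediate nodes are all inert members of $S$;
- $R$, the remaining inert members.

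By construction, *no member of $R$ is a parent of $U$ or of a member of $B$.*

Call a quantity *determined* if it has the same value in any two smooth models with the same observed law on $[0,T]$. Below, $\phi$ is any bounded measurable function, and "function of" refers to a formula that does not depend on the model. The five lemmas are proved in Appendix I.

**Lemma 1** *$E\,L_S(r)$ is determined for every record $r$ on $[0,T]$.*

Let $w$ be a closed walk of single-variable moves in the joint state space of $\mathbf V$. Let $\rho_t(w)$ be the product of the time-$t$ rates of those moves of $w$ that are made by members of $S$, with $f$ taken from $r$. Write $\rho$ for the collection of these random variables over all $w$ and all $t\le T$.

**Lemma 2** *$E[L_S(r)\,\phi(\rho)]$ is determined. All rates of the members of $N$ are functions of $\rho$.*

The rates of $R$ require more than $\rho$. Fix a record $b$ on $[0,T]$ of the variables outside $R$, and let $b_t$ be their state at time $t$. Then $f$, $\rho$ and $L_B$ do not depend on the moves of $R$.

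Let $s$ range over the joint states of $R$, with initial state $s_0$. Let $\kappa_t(s,s'|z)$ be the rate of the move $s\to s'$ when the other variables are in state $z$. Choose a state $z_0$ and, for each $s$, a walk from $s_0$ to $s$, taking the empty walk for $s=s_0$. Let $g_t(s)$ be the product of the rates $\kappa_t(\cdot,\cdot|z_0)$ along this walk. Define
$$k_t(s,s'|z)=\kappa_t(s,s'|z)\,\frac{g_t(s)}{g_t(s')},$$
$$A_t(s)=\log\frac{g_t(s)}{g_0(s)}+\int_0^t\sum_{s'}\kappa_u(s,s'|b_u)\,du,\qquad \Delta_t(s)=A_t(s)-A_t(s_0).$$

Consider a path $\pi$ of $R$ on $[t_0,T]$ that visits the states $\pi_0,\dots,\pi_n$, moving at times $t_1\le\dots\le t_n$. Set $t_{n+1}=T$. At tied times, the moves of $b$ are listed first. Put
$$\ell(\pi)=\prod_{i=1}^n k_{t_i}(\pi_{i-1},\pi_i|b_{t_i})\ \exp\Big(-\sum_{i=0}^n\big[\Delta_{t_{i+1}}(\pi_i)-\Delta_{t_i}(\pi_i)\big]\Big). \tag{4}$$

**Lemma 3** *$k$ is a function of $\rho$, and the likelihood of $\pi$ on $[t_0,T]$ is*
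$$L_R(\pi)=\frac{g_T(\pi_n)}{g_{t_0}(\pi_0)}\ e^{A_{t_0}(s_0)-A_T(s_0)}\ \ell(\pi). \tag{5}$$

The next lemma is the main step, and the only one that needs $\alpha>1/2$. A path that alternates rapidly among states acts on $\Delta$ like a weighted average of those states. The densities of such paths trace out a Laplace transform.

**Lemma 4** *For every $b$, $E[L_B(b)\,\phi(\rho,\Delta)]$ is determined.*

Let $h_t(s)$ be the integral of $\ell(\pi)$ over all paths from $s$ at time $t$ to $s_0$ at time $T$. Define
$$\tilde\kappa_t(s,s'|z)=k_t(s,s'|z)\,\frac{h_t(s')}{h_t(s)}. \tag{6}$$
This is a function of $(\rho,\Delta)$.

**Lemma 5** *For $t\le T-1$, we have $|\log(\tilde\kappa_t/\kappa_t)|\le Ce^{-c(T-t)}$, where $C,c>0$ depend only on $M$ and the value sets.*

**Proof of Theorem 1 (sufficiency).** The factor of $U$ in (3) equals 1 unless $D\cap S\neq\emptyset$, in which case $U$ is an ancestor of $Y$ in $G_{\overline X}$. Consider such a $U$.

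A control in $B$ would lie on a confounding cycle, so $B\cap X=\emptyset$. Every member of $B$ reaches $U$ through members of $B$. Hence $B\subseteq D$.

Given $r$ on $[0,\tau]$, extend its part outside $R$ to a record $b$ on $[0,T]$ by an arbitrary continuation in which only $B$ moves. Let $\tilde L$ denote the likelihood computed with $\tilde\kappa$ in place of $\kappa$. Define
$$q_U^T(r)=\int E\big[L_B(b)\,L_{D\cap N}(r)\,\tilde L_{D\cap R}(r)\big]\,db, \tag{7}$$
where the integral runs over the continuations. The last two factors in the expectation are bounded functions of $(\rho,\Delta)$, so $q_U^T(r)$ is determined by Lemma 4.

If $\tilde L$ is replaced by $L$, those two factors no longer depend on the continuation. For each $\omega_U$, the likelihood of the continuation integrates to one. Thus (7) becomes $E\,L_{D\cap S}(r)$.

By Lemma 5 and (1), this replacement changes the logarithm of the integrand by at most $C'(n+\tau)e^{-c(T-\tau)}$, where $n$ is the number of moves of $D$. Therefore
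$$p(r|\hat x)=\lim_{T\to\infty}\ \prod_{U:\ D\cap ch(U)\ne\emptyset}q_U^T(r), \tag{8}$$
which proves identifiability.

If two models agree on $[0,T]$, their plan densities $p,p'$ satisfy $|\log(p/p')|\le C''(n+\tau)e^{-c(T-\tau)}$. Their total variation distance is
$$\int p\,(1-p'/p)_+\ \le\ \int p\,|\log(p/p')|.$$
By (1), the mean of $n$ is $O(\tau)$, and the stated bound follows. □

**Proof of Corollary 1.** No cycle passes through a hidden node, and $B=\emptyset$. Lemma 4 therefore gives the law of $(\rho,\Delta)$, and with it the joint law of $\tilde\kappa$ and the rates of $N$. As $T\to\infty$, $\tilde\kappa$ converges to $\kappa$ uniformly on bounded intervals. The rate functions attached to different hidden nodes are independent. □

## 5 NECESSITY OF THE CRITERION

Given a confounding cycle, we construct two hidden types of patient whose likelihood ratio depends only on the last observed variable of the cycle. The hidden node reads that variable. It can therefore produce a signal whose bias cancels under observation but not under the plan.

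**Proof of Theorem 1 (necessity).** By starting the cycle at its last control, we may assume that $V_1,\dots,V_m$ are not controls. Inert variables take the values $\pm1$, and the others take $-1,0,1$. Every variable starts at 1, and the plan holds all controls at 1 until $\tau=3$. All rates not specified below equal 1.

**1. Two types.** Choose a nonzero $C^\infty$ function $\gamma_0\ge0$ with compact support in $(0,1)$. Define $\gamma_1,\dots,\gamma_{m+1}$ by
$$\sinh\gamma_{i+1}=2\sinh\gamma_i-\gamma_i'.$$
These functions are also $C^\infty$ with compact support in $(0,1)$.

Let $\omega_U$ contain a fair sign $\theta$, and put $V_{-1}\equiv0$. During $[0,1]$, let $V_i$ leave its value $v$ at rate
$$\big(1-\tfrac12\,v\,V_{i-1}(t)\big)\,e^{-\theta v\gamma_i(t)}.$$
During $[1,2]$, let these rates change linearly to 1.

Let $J_i$ be the logarithm of the ratio of $L_{V_i}$ under $\theta=1$ to $L_{V_i}$ under $\theta=-1$. A move from $v$ contributes $-2v\gamma_i$, so the moves together contribute $\int\gamma_i\,dV_i=-\int V_i\gamma_i'\,dt$. The exponential factor contributes $\int(2V_i-V_{i-1})\sinh\gamma_i\,dt$. Hence
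$$J_i=\int_0^1\big(V_i\sinh\gamma_{i+1}-V_{i-1}\sinh\gamma_i\big)\,dt.$$
The sum telescopes:
$$J:=\sum_{i=0}^mJ_i=\int_0^1V_m\sinh\gamma_{m+1}\,dt. \tag{9}$$
Thus $J$ is a bounded Lipschitz function of the trajectory of $V_m$, which is a parent of $U$.

**2. An invisible bias.** Let $U$ generate $\xi\in[-1,1]$ with conditional density
$$\tfrac12\big(1+\epsilon\,\theta e^{-\theta J/2}\,\xi\big),$$
by applying the quantile function to an independent uniform variable in $\omega_U$. Model 0 has $\epsilon=0$. Model 1 has $\epsilon>0$, small enough that $\epsilon e^{|J|/2}\le1/2$ always. The density is bounded below, so $\xi$ is uniformly Lipschitz in $J$. No rate will use $\xi$ before time 2.

Under observation, the posterior of $\theta$ given the record on $[0,2]$ is proportional to $e^{\theta J/2}$. The posterior mean of $\theta e^{-\theta J/2}$ is then zero. So in both models $\xi$ is uniform and independent of that record.

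Under the plan, the factor $L_{V_0}$ is removed. The posterior is now proportional to $e^{\theta(J-J_0)/2}$, where
$$J_0=\int_0^1\sinh\gamma_1\,dt=2\int_0^1\sinh\gamma_0\,dt>0.$$
The posterior mean of $\theta e^{-\theta J/2}$ is a positive multiple of $-\sinh(J_0/2)$. Hence, under the plan, $E\xi=0$ in Model 0 and $E\xi<0$ in Model 1.

**3. Transmission to the outcome.** Let $W_1,\dots,W_l$ be the observed nodes on a shortest directed path from $U$ to $Y$ in $G_{\overline X}$. None is a control, and $W_l\in Y$. They may include some of the $V_i$.

Put $I_1=\xi$. For $j>1$, put $I_j(t)=W_{j-1}(t)$ if the path contains the arrow $W_{j-1}\to W_j$. If a hidden node lies between the two, put $I_j(t)=\int_{t-1}^tW_{j-1}(u)\,du$. For $t\ge2$, let $W_j$ move to the value $a$ at rate
$$1+\tfrac12\,a\,\eta(t)\,I_j(t),\qquad \eta(t)=\min(1,t-2).$$

Both models are compatible with $G$ and are 1-regular. After time 2, their rates depend only on $\xi$ and the record, in the same way. By step 2, their observed laws agree on $[0,\infty)$.

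Under the plan, if $W_j$ has $n_j$ values, then
$$\frac{d}{dt}E\,W_j=-n_j\,E\,W_j+\eta\,E\,I_j\qquad(t>2).$$
The difference in $E\,W_j(t)$ between Models 1 and 0 vanishes for $t\le2$. By induction on $j$, it is strictly negative for all $t>2$. The two models therefore disagree on the law of $W_l(3)$. □

## 6 GENERALIZATIONS AND LIMITS

### 6.1 PLANNERS WITHOUT INERTIA

When no control is inert, several assumptions can be dropped.

**Theorem 2** *Suppose that no control is inert, so that each has at least three values. Then the observed law on $[0,\tau]$ determines $P(y|\hat x)$ among $\alpha$-regular models, for every $\alpha>0$. This remains true if the lower bound in (1) is imposed on the controls only.*

**Proof:** The density $p_\tau(r)=E\,L_{\mathbf V}(r)$ is still continuous. Insert closed walks that move a single control at arbitrary positions of $r$. As in the proof of Lemma 2, this determines the joint law of the controls' rates along $r$ under the measure $L_{\mathbf V}(r)\,dP$.

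The factor $L_X(r)$ is a function of these rates and is bounded below. Dividing by it yields $E\,L_{\mathbf V\setminus X}(r)$, which is the density under the plan. □

Outcomes may thus be irreversible. If observation stops at death, the same argument applies to records whose last move is the death, with all walks inserted before it.

### 6.2 FINITELY MANY MEASUREMENT TIMES

The proofs evaluate densities at tied times, but the conclusion is stable under discrete sampling. Fix the value sets, the initial state, $\alpha>1/2$, $M$ and $(H_T)$, and let $\mathcal M$ be the resulting class of models. Fix a plan whose horizon and switching times are dyadic, and let $\psi=P(Y_\tau=y\,|\,\hat x)$.

The *$\delta$-discretization* of a model, for small $\delta=2^{-j}$, proceeds in steps of length $\delta$. In each step, every variable independently moves to a new value $a$ with probability $\delta\lambda(a)$.

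**Theorem 3** *Suppose that $G$ is clustered and has no confounding cycle for $(X,Y)$.*

(i) *For each $\epsilon>0$ there are a finite set of times and an $\eta>0$ with the following property. Any two models in $\mathcal M$ whose observed laws at those times are within $\eta$ in total variation have $|\psi-\psi'|<\epsilon$.*

(ii) *Among pairs of $\delta$-discretizations of models in $\mathcal M$ that have the same observed law, the largest difference in plan value tends to zero with $\delta$.*

**Proof:** (i) Replace each $\omega_U$ by the rate functions it selects. The functions satisfying (1) and (2) form a compact space under pointwise convergence. This space is metrizable, since by (2) a countable dense set of arguments suffices. Hence $\mathcal M$ is compact in the weak topology.

Each $L_V(r)$ is bounded and continuous in the rate functions. By Scheffé's lemma, $\psi$ and the observed law on $[0,T]$ are continuous on $\mathcal M$, the latter in total variation.

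The pairs with $|\psi-\psi'|\ge\epsilon$ thus form a compact set. The distance between their observed laws on the grid $\{i2^{-n}:0\le i\le n2^n\}$ is continuous, and is nondecreasing in $n$. By Theorem 1 it is eventually positive at each pair. By compactness, it is bounded away from zero for one $n$.

(ii) Couple a model with its discretization step by step, using the same hidden elements. Suppose that they agree at the grid times so far, that no step has contained two moves, and that there have been $n$ moves. Their trajectories then differ for a time of at most $n\delta$. By (2), the laws of the next step (no move, a given single move, or several moves) differ by $O((1+n)\delta^{1+\alpha})$.

Summing over the steps, the coupling fails on a fixed interval with probability $O(\delta^\alpha)$, uniformly on $\mathcal M$. The same holds under the plan. Now apply (i). □

By (i), choosing a model that best fits the empirical distribution at those times estimates $\psi$ to within $\epsilon$, with probability tending to one uniformly on $\mathcal M$. The argument gives no sample-size bound. Since it relies on rare bursts of moves, the samples required may be very large.

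### 6.3 SMOOTHNESS CANNOT BE DISCARDED

**Theorem 4** *Let $X\rightleftarrows Y$ be inert binary variables with a common hidden parent that has no parents. For every $\alpha<1/2$, there are two $\alpha$-regular models with the same observed law on $[0,\infty)$ and different $P(y|\hat x)$.*

The proof is in Appendix II. The case $\alpha=1/2$ remains open.

We also leave open the exact criterion for diagrams that are not clustered. Any diagram becomes clustered when hidden nodes that are adjacent or share a child are merged. Theorem 1 then gives a sufficient condition. Merging discards independence assumptions, however, and the sequential back-door criterion can sometimes exploit them.

## APPENDIX I

### Proof of Lemma 1

We adapt the factorization of [Tian & Pearl 2002]. By independence, $p_t(r)=\prod_UE\,L_{ch(U)}(r)>0$.

Take a record $r$ on $[0,t]$, and append at time $t$ a move $e$ of a member of $S$. This multiplies $L_S$ by the rate $\lambda_t(e)$ and changes no other factor. Hence
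$$\bar\lambda_t(e):=\frac{E[L_S(r)\lambda_t(e)]}{E\,L_S(r)}=\frac{p_t(re)}{p_t(r)}$$
is determined.

Along any record, $E\,L_S$ starts at 1. It is multiplied by $\bar\lambda_t(e)$ at each move $e$ of $S$, and is unchanged at other moves. Between moves, its logarithmic derivative is $-\sum_e\bar\lambda_t(e)$, summed over the moves available to $S$. So $E\,L_S(r)$ is determined. QED

### Proof of Lemma 2

Insert into $r$, at time $t$, a closed walk $w$ that starts at the current state and is traversed instantaneously. The trajectory is unchanged at almost every time, so by (2) all rate functions are unchanged. The insertion multiplies $L_S(r)$ by $\rho_t(w)$.

Repeated insertions and Lemma 1 determine every mixed moment
$$E\Big[L_S(r)\prod_j\rho_{t_j}(w_j)^{n_j}\Big].$$
The variables are bounded, so these moments fix their finite-dimensional laws under $L_S(r)\,dP$.

If $w$ starts elsewhere, take a walk $v$ from the current state to its starting point, with reversal $\bar v$. Then $\rho_t(w)=\rho_t(vw\bar v)/\rho_t(v\bar v)$. There are countably many walks, and each $\rho_t(w)$ is continuous in $t$. The law of $\rho$ under $L_S(r)\,dP$ is therefore determined.

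For $V\in N$, fix the other variables and choose distinct values $a,a',a''$. The rates of $V$ do not depend on its present value, so
$$\lambda^V_t(a)=\frac{\rho_t(a\to a'\to a''\to a)}{\rho_t(a'\to a''\to a')}.$$
QED

### Proof of Lemma 3

Let $s_1\to\dots\to s_n\to s_{n+1}=s_1$ be a closed walk of $R$, and let $z_1,\dots,z_n$ be any states of the other variables. We claim that $\prod_i\kappa_t(s_i,s_{i+1}|z_i)$ is a function of $\rho$.

After the $i$-th move of $R$, insert moves that take $z_i$ to $z_{i+1}$, where $z_{n+1}=z_1$. This gives a closed walk $w$. Let $w'$ consist of the inserted moves alone, with $R$ held at $s_0$. In $\rho_t(w)/\rho_t(w')$ the rates of $B$ cancel, because $B$ has no parent in $R$. The rates of $N$ are functions of $\rho$, and what remains is the claimed product.

Now multiply the numerator $g_t(s)\kappa_t(s,s'|z)$ and the denominator $g_t(s')$ of $k_t$ by the rates along the reversal of the walk chosen for $s'$. Both become products of the kind just considered. So $k$ is a function of $\rho$.

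For (5), the definition of $A$ gives
$$\exp\Big(-\sum_{i=0}^n\big[A_{t_{i+1}}(\pi_i)-A_{t_i}(\pi_i)\big]\Big)=e^{-K}\ \frac{g_{t_0}(\pi_0)}{g_T(\pi_n)}\ \prod_{i=1}^n\frac{g_{t_i}(\pi_i)}{g_{t_i}(\pi_{i-1})},$$
where $K$ is the integral of the total exit rate of $R$ along $\pi$. Multiply both sides by the product of the factors $k$ in (4). The right side becomes $L_R(\pi)\,g_{t_0}(\pi_0)/g_T(\pi_n)$. The left side becomes $e^{A_{t_0}(s_0)-A_T(s_0)}\ell(\pi)$. QED

### Proof of Lemma 4

For each state $s$, define the finite measure
$$d\nu_s=L_B(b)\,g_T(s)\,e^{-A_T(s_0)}\,dP.$$

Let $\pi$ run from $s_0$ at time 0 to $s$ at time $T$. Apply Lemma 2 to the record formed from $b$ and $\pi$. Both $L_N$ and the product of the factors $k$ in (4) are functions of $\rho$, bounded away from zero, so we may divide by them. Since $g_0(s_0)=1$, Eq. (5) shows that
$$\int\phi(\rho)\,\exp\Big(-\sum_i\big[\Delta_{t_{i+1}}(\pi_i)-\Delta_{t_i}(\pi_i)\big]\Big)\,d\nu_s \tag{10}$$
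is determined. Here $\rho$, $\Delta$ and $\nu_s$ are the same for all such paths $\pi$.

Fix $0=u_0<\dots<u_l=T$, and probability vectors $\mu_1,\dots,\mu_l$ on the states of $R$. Divide each $[u_{j-1},u_j]$ into $n$ equal cells. For each of its cells $I$, draw a state $s_I$ from $\mu_j$, independently of all other draws. Let $\pi$ occupy $s_I$ during $I$ and pass to $s$ at time $T$. The passages are made by tied moves, which add nothing to the sum in (10).

Write $\Delta_I$ for the increment of $\Delta$ over $I$, and $j(I)$ for the index of the interval containing $I$. Averaging (10) over the draws shows that
$$\int\phi(\rho)\prod_I\Big(\sum_{s'}\mu_{j(I)}(s')\,e^{-\Delta_I(s')}\Big)\,d\nu_s \tag{11}$$
is determined.

By (1) and (2), $|\Delta_I(s')|\le Cn^{-\alpha}$ for a nonrandom $C$. The logarithm of each factor in (11) is therefore
$$-\sum_{s'}\mu_{j(I)}(s')\,\Delta_I(s')+O(n^{-2\alpha}).$$
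The errors sum to $O(n^{1-2\alpha})$, which tends to zero uniformly because $\alpha>1/2$. In the limit, we find that
$$\int\phi(\rho)\,\exp\Big(-\sum_{j=1}^l\sum_{s'\ne s_0}\mu_j(s')\big[\Delta_{u_j}(s')-\Delta_{u_{j-1}}(s')\big]\Big)\,d\nu_s \tag{12}$$
is determined.

The coordinates $\mu_j(s')$, $s'\ne s_0$, fill a set with nonempty interior. As a function of them, (12) is the Laplace transform of a compactly supported signed measure. It is analytic, and so it fixes that measure. Since $\Delta$ is continuous and $\Delta_0=0$, the law of $(\rho,\Delta)$ under each $\nu_s$ is determined.

By (5), for every path $\pi$ ending in $s$,
$$E\big[L_B(b)\,L_R(\pi)\,\phi(\rho,\Delta)\big]=\int\ell(\pi)\,\phi(\rho,\Delta)\,d\nu_s.$$
The right side is determined, because $\ell(\pi)$ is a function of $(\rho,\Delta)$. Integrate over all $\pi$, and use $\int L_R(\pi)\,d\pi=1$. QED

### Proof of Lemma 5

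Given $\omega_U$ and $b$, let $P_{t,T}$ be the transition matrix of the Markov chain with rates $\kappa_u(\cdot,\cdot|b_u)$. Integrating (5) gives
$$P_{t,T}(s,s_0)=e^{A_t(s_0)-A_T(s_0)}\,h_t(s)/g_t(s).$$
Hence, by (6),
$$\frac{\tilde\kappa_t(s,s'|z)}{\kappa_t(s,s'|z)}=\frac{P_{t,T}(s',s_0)}{P_{t,T}(s,s_0)}.$$

By (1), every entry of a transition matrix over one unit of time is at least some $\epsilon\in(0,1)$ that depends only on $M$ and the value sets. Both probabilities in the ratio are thus at least $\epsilon$. By Doeblin's contraction, they differ by at most $(1-\epsilon)^{\lfloor T-t\rfloor}$. The logarithm of the ratio is therefore at most $\epsilon^{-1}(1-\epsilon)^{\lfloor T-t\rfloor}$ in absolute value. QED

## APPENDIX II

### Proof of Theorem 4

We take a noisy measurement of a Markov chain and reinterpret it as a cause of the chain. The tools are the change of measure used in nonlinear filtering and Doob's $h$-transform.

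**The two models.** In Model 0, the variables $X,Y\in\{\pm1\}$ start at 1 and flip independently at rate 1. Put $\zeta=XY$.

Take an independent Brownian motion. Let $\sigma$ be the first time that its $\alpha$-Hölder seminorm reaches 1, or $\sigma=1$ if this has not happened by time 1. Brownian paths are Hölder of every order between $\alpha$ and $1/2$, so the seminorm on $[0,t]$ grows continuously from zero. Thus $\sigma>0$. The stopped motion $\beta$ is almost surely nonconstant, and $|\beta_t-\beta_u|\le|t-u|^\alpha$.

Reweight the joint law of $\beta$ and the record by
$$\exp\Big(\int_0^1\zeta\,d\beta-\sigma/2\Big).$$
For each fixed record this weight has mean one, since $\zeta^2=1$. The law of the record is therefore unchanged. In Model 1, we draw $\omega_U=\beta$ from its new marginal law, and then draw the record from its conditional law given $\beta$.

**The rates of Model 1.** For fixed $\beta$ and $t\le1$, define
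$$h_t(z)=E_0\Big[\exp\Big(\int_t^1\zeta\,d\beta\Big)\ \Big|\ \zeta_t=z\Big],\qquad \kappa_t(z)=\frac{h_t(-z)}{h_t(z)},$$
where $E_0$ refers to Model 0. Conditioning on the first move shows that $F_t(z)=e^{z\beta_t-2t}h_t(z)$ satisfies
$$\frac{d}{dt}F_t(z)=-2\kappa_t(z)F_t(z). \tag{13}$$
Hence
$$\exp\Big(-2\int_t^u\kappa_v(z)\,dv\Big)=e^{-2(u-t)}\,e^{z(\beta_u-\beta_t)}\,\frac{h_u(z)}{h_t(z)}.$$

Let $X$ and $Y$ each flip at rate $\kappa_t(\zeta_t)$ until time 1, and at rate 1 afterward. The likelihood of a record on $[0,1]$ then telescopes to $e^{-2}\exp(\int_0^1\zeta\,d\beta)/h_0(1)$. This is the required conditional density.

**Regularity.** If $n$ moves occur in $[t,u]\subseteq[0,1]$, then $|\int_t^u\zeta\,d\beta|\le(n+1)(u-t)^\alpha$. Under $E_0$, the number $n$ is Poisson with mean $2(u-t)$. So $h$ lies between positive nonrandom constants. Separating the cases $n=0$ and $n\ge1$ gives $|h_t(z)-h_u(z)|\le C(u-t)^\alpha$ with $C$ nonrandom. Since $\kappa_1\equiv1$, Model 1 is $\alpha$-regular.

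**The plan.** Put $K_t=\int_0^t\kappa_u(1)\,du$. The two models agree on the probability of no move by time $t$, so $E\,e^{-2K_t}=e^{-2t}$.

Now hold $X$ at 1. The probability that $Y$ has not moved by time $t$ is $e^{-t}$ in Model 0 and $E\,e^{-K_t}$ in Model 1. If these are equal, then $e^{-K_t}$ has variance zero, and $K_t=t$ almost surely.

Suppose this holds for all rational $t\le1$. Then $\kappa\equiv1$ almost surely, so $h_t(1)=h_t(-1)$. By (13), the ratio $F_t(1)/F_t(-1)=e^{2\beta_t}$ is constant. This contradicts the fact that $\beta$ is nonconstant. QED
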